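\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\IC}{IC}
\DeclareMathOperator{\fp}{fp}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\sc Golden Section Tuning Can Destroy the Oracle Property of SCAD with Parameters on the Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Nielsen and Rahbek (2023) prove the oracle property of SCAD-penalized quasi-likelihood under non-negativity constraints. They recommend choosing the penalty by golden section search on a post-estimation information criterion. We show that the oracle property does not extend to this procedure. We construct stationary Gaussian ARCH models, of large but fixed order and with fixed parameters, in which the search asymptotically finds the true lags only if the non-penalized estimator has already found them. The probability of this can be arbitrarily small, although minimizing the same criterion (BIC or Hannan--Quinn) over all penalties is consistent. We also quantify the worst case when the average negative Hessian has its eigenvalues in $[l,\kappa l]$ everywhere, with $l$ at least the reciprocal of the SCAD constant. With $d_N$ non-zero coefficients, the search then asymptotically retains at most $d_N(\kappa-1)^2/(4\kappa)$ false ones. For large $l$, every integer below this bound is attained with positive limiting probability, and nearly the same lower bound holds for all searches that move downwards only by bounded factors.
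\end{abstract}

\section{Introduction}

We study whether penalized quasi-likelihood estimation still selects the correct model when its tuning parameter is found by sequential search. Nielsen and Rahbek (2023), henceforth NR, extend the theory of Fan and Li (2001) to time series models with non-negative parameters. For the smoothly clipped absolute deviation (SCAD) penalty they obtain the oracle property along deterministic sequences with $\lambda\rightarrow0$ and $\sqrt n\lambda\rightarrow\infty$. This removes the non-standard limit distributions of Andrews (1999). To choose $\lambda$ from the data, NR refit each selected model without penalty, compute an information criterion, and minimize it by the golden section search (GSS) of Kiefer (1953). In their simulations of autoregressive conditional heteroskedastic (ARCH) models this does about as well as exhaustive search, at far lower cost. Their theorems do not cover the search.

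Existing theory suggests that the gap could be closed. BIC-type criteria minimized over the whole SCAD path are selection consistent, see Wang, Li and Tsai (2007) and Fan and Tang (2013). Moreover, SCAD does not need the irrepresentable condition required by the LASSO, see Zhao and Yu (2006) and Zou (2006). On the other hand, models on a penalized path need not be nested (Mairal and Yu, 2012), and tuning criteria need not be unimodal, as Stephenson, Frangella, Udell and Broderick (2021) show for cross-validated ridge regression. None of these results decides whether the search is consistent, and we know of no earlier result that does.

Our main result is that it is not, even for lag selection in a correctly specified Gaussian ARCH model of fixed order. In our examples the search asymptotically finds the true lags exactly when the non-penalized estimator does, which can be arbitrarily rare. The process can have any prescribed number of moments, and its coefficients can sum to a value arbitrarily close to any number in $(1/2,1)$. The inconsistency persists for every upper end of the initial bracket, every way of breaking ties and every stopping rule.

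We then determine how much can be guaranteed when the average negative Hessian has its eigenvalues in $[l,\kappa l]$ everywhere, with $l\geq1/a$ for the SCAD constant $a$. If $d_N$ coefficients are non-zero, the procedure of NR asymptotically retains at most $d_N(\kappa-1)^2/(4\kappa)$ false ones. For large $l$ every smaller integer is attained, in regressions where the procedure simply returns the non-penalized estimator. Nearly the same lower bound holds for a broad class of local searches. Bounds on false selections at a given $\lambda$ in terms of eigenvalue ratios go back to Zhang and Huang (2008) and Zhang (2010), and one step of our upper bound is of that type. Our examples use the familiar device of a false variable that is a proxy for many true ones (Zhao and Yu, 2006). What we add is a mechanism by which such proxies trap a search, its realization in the lag structure of an ARCH process, and matching bounds for the output of the search.

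Section \ref{sec:setting} defines the procedure and Section \ref{sec:results} states the results. Section \ref{sec:construction} describes the ARCH example. Proofs are in Appendix \ref{app:proofs}, and elementary properties of the search are in Appendix \ref{app:gss}.

\section{Setting}\label{sec:setting}

Let $L_n(\theta)$ be a smooth quasi-log-likelihood and put $F_n=-L_n/n$. Here $\theta=(\gamma',\beta')'\in\Theta=\Theta_\gamma\times\Theta_\beta$, the nuisance parameter $\gamma$ is not penalized, and $\Theta_\beta$ is $[0,\beta_U]^d$ or $[0,\infty)^d$. The dimension $d$ and the true value $\theta_0$ do not depend on $n$. For $\lambda\geq0$, let $\hat\theta_\lambda$ be any global minimizer of
\begin{equation}\label{eq:objective}
F_n(\theta)+\sum\nolimits_{j=1}^d p(\beta_j;\lambda).
\end{equation}
The SCAD penalty, with a constant $a>2$, is defined by $p(0;\lambda)=0$ and
\[
p'(b;\lambda)=\min\{\lambda,(a\lambda-b)^+/(a-1)\},\qquad b\geq0.
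\]
It satisfies
\begin{equation}\label{eq:scad}
p(b;\lambda)\leq(a+1)\lambda^2/2,\qquad p'(b;\lambda)\geq\lambda-b/a,
\end{equation}
with equality in the first bound for $b\geq a\lambda$.

A model is a subset of $\{1,\dots,d\}$. The true model $S_0=\{j:\beta_{0,j}>0\}$ has $d_N\geq1$ elements, and $d_Z=d-d_N$. We call $S$ \emph{complete} if $S\supseteq S_0$, and write $\fp(S)=|S\setminus S_0|$ for its number of false positives. Let $S(\lambda)$ be the support of $\hat\beta_\lambda$. The non-penalized quasi-maximum likelihood estimator (QMLE) has support $\bar S=S(0)$, which is random even in the limit because of the constraints.

Up to an additive constant, the modified information criterion of NR is $\IC(S(\lambda))$, where
\begin{equation}\label{eq:IC}
\IC(S)=2n\min\{F_n(\theta):\theta\in\Theta,\ \beta_j=0\text{ for }j\notin S\}+g_n|S|.
\end{equation}
A minimizer in (\ref{eq:IC}) is called a post-estimator. We assume throughout that $g_n\rightarrow\infty$ and $g_n/n\rightarrow0$, which covers BIC and Hannan--Quinn.

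Let $\varphi=(1+\sqrt5)/2$, and let $\lambda_{\max}$ be any value, possibly data dependent, with $S(\lambda_{\max})=\emptyset$. GSS evaluates the criterion on a bracket $\ell_1<\ell_2<\ell_3<\ell_4$, which initially is $(0,\varphi^{-2}\lambda_{\max},\varphi^{-1}\lambda_{\max},\lambda_{\max})$.
\begin{itemize}
\item If the smallest value is attained at $\ell_1$ or $\ell_2$, it may make a \emph{left move}, to $(\ell_1,\ \ell_1+(\ell_2-\ell_1)/\varphi,\ \ell_2,\ \ell_3)$.
\item If the smallest value is attained at $\ell_3$ or $\ell_4$, it may make a \emph{right move}, to $(\ell_2,\ \ell_3,\ \ell_4-(\ell_4-\ell_3)/\varphi,\ \ell_4)$.
\end{itemize}
If both moves are allowed, either may be chosen. NR stop as soon as $|S(\ell_1)|-|S(\ell_4)|\leq1$, which we call the \emph{size rule}. The output $\hat S$ is an evaluated model with the smallest criterion. This is well defined also if the search never stops. All results below hold for every choice of $\lambda_{\max}$ and every resolution of ties.

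\begin{example}\label{ex:arch}
The Gaussian ARCH($d$) model is
\[
x_t=\mu+\sigma_tz_t,\qquad\sigma_t^2=\omega+\sum\nolimits_{j=1}^d\beta_j(x_{t-j}-\mu)^2,
\]
with $z_t$ i.i.d. $N(0,1)$. We observe $x_{1-d},\dots,x_n$ from the stationary solution, and
$L_n(\theta)=-\frac12\sum_{t=1}^n[\log\sigma_t^2(\theta)+(x_t-\mu)^2/\sigma_t^2(\theta)]$.
The parameter space is $[-\mu_U,\mu_U]\times[\omega_L,\omega_U]\times[0,\beta_U]^d$, with finite positive bounds such that $\omega_L<1$, $\omega_U\geq3$ and $\beta_U\geq1$.
\end{example}

\begin{example}\label{ex:reg}
The non-negative regression model is $x_t=\beta'v_t+z_t$ with $\beta\in[0,\infty)^d$. The $v_t$ are i.i.d. $N(0,\Sigma)$ and independent of the i.i.d. $N(0,1)$ errors $z_t$, and $L_n(\beta)=-\frac12\sum_{t=1}^n(x_t-\beta'v_t)^2$.
\end{example}

\section{Theoretical Results}\label{sec:results}

We abbreviate ``with probability approaching one'' as w.p.a.1. The following condition says that $\theta_0$ is globally identified and regular.

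\begin{assumption}[Regularity]\label{ass:reg}
There are constants $c,C>0$ and variables $\zeta_n=O_p(n^{-1/2})$ such that w.p.a.1, for all $\theta\in\Theta$,
\begin{gather*}
F_n(\theta)-F_n(\theta_0)\geq c\|\theta-\theta_0\|^2-\zeta_n\|\theta-\theta_0\|,\\
\|\nabla F_n(\theta)\|\leq C\|\theta-\theta_0\|+\zeta_n.
\end{gather*}
\end{assumption}

Under this condition both the penalty and the criterion work as intended. The next result is of a standard kind, compare Wang, Li and Tsai (2007), and serves as a benchmark.

\begin{proposition}[Benchmark]\label{prop:bench}
Under Assumption \ref{ass:reg} there is a constant $\lambda_*>0$ such that the following hold w.p.a.1.

(i) Every complete model has a smaller criterion than every incomplete one. Of two complete models of different size, the smaller has the smaller criterion.

(ii) $S(\lambda)$ is complete for all $\lambda\in[0,\lambda_*]$, and $S(\lambda)=S_0$ for all $\lambda\in[n^{-1/3},\lambda_*]$.
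\end{proposition}

Thus exhaustive search is consistent, and so is minimization of $\IC(S(\lambda))$ over all $\lambda$. Since GSS evaluates $\lambda=0$, it succeeds w.p.a.1 on the event $\bar S=S_0$. Our first theorem shows that this trivial guarantee cannot be improved in ARCH models.

\begin{theorem}[Inconsistency in ARCH models]\label{thm:arch}
Fix $a>2$, $\alpha\in(1/2,1)$, $\varepsilon>0$ and positive integers $M$ and $q$. In Example \ref{ex:arch}, let $\omega_L<1-\alpha$. There are an order $d$ and a true value $\theta_0$ such that the process is stationary and ergodic, Assumption \ref{ass:reg} holds,
\[
Ex_t^2=1,\qquad E|x_t|^{2q}<\infty,\qquad\alpha<\sum\nolimits_j\beta_{0,j}<\alpha+\varepsilon,
\]
and GSS has the following properties.

(i) With the size rule, w.p.a.1, $\hat S=S_0$ if and only if $\bar S=S_0$.

(ii) With any stopping rule, or none, let $\mathcal E_n$ be the event that $\fp(\hat S)\geq M$ and that the post-estimator for $\hat S$ has a positive coefficient outside $S_0$. Then $\liminf_{n\rightarrow\infty}P(\mathcal E_n)\geq1-\varepsilon$.
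\end{theorem}

\begin{remark}
The example satisfies conditions (R.1)--(R.3) of NR, so their results for deterministic $\lambda$ apply to it. Its order is large and some of its coefficients are very small, so Theorem \ref{thm:arch} does not conflict with their simulations. We do not know whether the restriction $\alpha>1/2$ is necessary.
\end{remark}

The search starts at large $\lambda$, where $\hat\theta_\lambda$ is far from $\theta_0$. For a positive result we therefore control the curvature on the whole parameter space. The next assumption is suited to regression-type likelihoods, and we do not claim it for ARCH.

\begin{assumption}[Curvature]\label{ass:curv}
There is no nuisance parameter, or it has been concentrated out, and $\Theta=[0,\infty)^d$. The function $F_n$ is twice continuously differentiable and $\nabla F_n(\beta_0)=O_p(n^{-1/2})$. For constants $l\geq1/a$ and $\kappa\geq1$, w.p.a.1 the eigenvalues of $\nabla^2F_n(\beta)$ lie in $[l,\kappa l]$ for all $\beta$.
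\end{assumption}

Assumption \ref{ass:curv} implies Assumption \ref{ass:reg}. Put
\[
\tau=\frac{(\kappa-1)^2}{4\kappa}.
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption \ref{ass:curv}, w.p.a.1 GSS with the size rule returns a complete model with $\fp(\hat S)\leq\tau d_N$.
\end{theorem}

One may hope to do better with another section ratio, or by looking further beyond the current best point. The following class allows for both.

\begin{definition}[Local search]
Consider a sequential search that begins by evaluating $0$ and $\lambda_{\max}$, and returns a best evaluated model. At each stage its \emph{anchor} is the larger of two numbers: the smallest evaluated point that attains the best criterion so far, and the smallest positive evaluated point. For $R>1$, the search is \emph{$R$-local} if every new point is at least $1/R$ times the anchor.
\end{definition}

The new points may otherwise depend on the data in any way, and their number is unrestricted. GSS with any stopping rule is $\varphi^2$-local, see Appendix \ref{app:gss}.

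\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $a>2$, $\kappa>1$ and positive integers $d_N$ and $m$.

(i) Let $m<\tau d_N$ and $d_Z=m$. For every sufficiently large $l$ there is a regression as in Example \ref{ex:reg}, satisfying Assumption \ref{ass:curv}, in which GSS with the size rule returns $\hat S=\bar S$ w.p.a.1.

(ii) Let $m<\tau(d_N-1)-1$, $d_Z>m$ and $R>1$. For every sufficiently large $l$ there is such a regression in which, w.p.a.1, $\fp(\bar S)>m$ implies that every $R$-local search returns a model with at least $m$ false positives.

In both cases $\fp(\bar S)$ converges in distribution to Binomial$(d_Z,1/2)$.
\end{theorem}

In (i) the post-estimator equals the QMLE w.p.a.1, so its limit distribution is the non-standard one that penalization was meant to remove. Also $P(\fp(\hat S)=m)\rightarrow2^{-m}$. Hence Theorem \ref{thm:upper} is exact as a bound in terms of $d_N$ and $\kappa$, except possibly by one when $\tau d_N$ is an integer. In (ii) the limiting probability of $\fp(\bar S)>m$ is arbitrarily close to one for large $d_Z$. Taking $m=1$ in (i) and solving $\tau d_N=1$ gives the threshold for consistency.

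\begin{corollary}
Let $\kappa^*=(\sqrt{d_N+1}+1)/(\sqrt{d_N+1}-1)$, and consider GSS with the size rule. If Assumption \ref{ass:curv} holds with $\kappa<\kappa^*$, then $P(\hat S=S_0)\rightarrow1$. For every $\kappa>\kappa^*$ there is a model with $d_Z=1$, satisfying Assumption \ref{ass:curv} for some $l$, in which $P(\hat S=S_0)\rightarrow1/2$.
\end{corollary}

For example, $\kappa^*\approx2.22$ for $d_N=6$ and $\kappa^*\approx1.64$ for $d_N=16$.

\begin{remark}
Consistency is cheap to restore by leaving the class of local searches. By Proposition \ref{prop:bench}, under Assumption \ref{ass:reg} it suffices to add the single point $\lambda=n^{-1/3}$ to those evaluated by GSS.
\end{remark}

\section{The ARCH Example}\label{sec:construction}

\subsection{Design}

Put $\delta=\alpha-1/2\in(0,1/2)$. For a large integer $s$, let
\[
A=\{2,4,8,\dots,2^s\},\qquad A^\pm=A\cup(-A),\qquad f=(\alpha/s)1_A,
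\]
where $1_A$ is the indicator of $A$. Define centres $c_i=(i+1)2^{s+2}$ for $i=0,\dots,M$. For $i\geq1$ let $W_i=c_i+A^\pm$. Let $W_0$ be any subset of $c_0+A^\pm$ with $\lceil(1+\delta)s/\alpha\rceil$ elements, which is possible since $1+\delta<2\alpha$. Put $W=\bigcup_{i=0}^MW_i$ and $Z=\{c_1,\dots,c_M\}$. The sets $A,W_0,\dots,W_M,\{c_0\},Z$ are disjoint and consist of even lags.

For an order $d\geq c_M+2^s$ and a small $r>0$, the true value $\theta_0=\theta^{(r)}$ is
\begin{equation}\label{eq:true}
\mu=0,\qquad\beta=f+rb,\qquad\omega=1-\sum\nolimits_j\beta_j,
\end{equation}
where
\[
b=1_W+1_{\{1\}}+\frac{\delta}{12a}1_{\{c_0\}}.
\]
Thus $S_0=A\cup W\cup\{1,c_0\}$, and the $M$ lags in $Z$ are false.

\subsection{Mechanism}

The lags in $A$ give each centre a correlation of about $\alpha/s$ with each lag in its set $W_i$. When the penalty shrinks the coefficients in $W_i$ by $\lambda$, it induces a score of about $\lambda\alpha|W_i|/s$ at $c_i$. This exceeds $\lambda$, so all centres are selected. For $\lambda$ somewhat below $r$, the selected model is therefore the complete model $S_0\cup Z$.

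For smaller $\lambda$, SCAD stops shrinking the coefficients in $W$, and the induced scores vanish. The false centres drop out, but so does the true centre $c_0$, whose own coefficient is still below the threshold. The criterion then rises by an amount of order $n$. The true model appears only beyond this barrier. If the QMLE has more than $M$ false lags, neither the barrier nor $\lambda=0$ improves on $S_0\cup Z$, and the search turns back. The odd lag $1$ serves to make the selected model incomplete when $\lambda$ is much larger than $r$.

\appendix

\section{Proofs}\label{app:proofs}

Write $\lambda_{(k)}=\varphi^{-k}\lambda_{\max}$. We use properties (G1) and (G2) from Appendix \ref{app:gss}. For vectors and sequences, $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms. For matrices, $\|\cdot\|$ is the operator norm.

\subsection{Proof of Proposition \ref{prop:bench}}

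If $S$ is complete, the minimum in (\ref{eq:IC}) lies between $F_n(\theta_0)-\zeta_n^2/(4c)$ and $F_n(\theta_0)$. Hence $\IC(S)=2nF_n(\theta_0)+g_n|S|+O_p(1)$. If $S$ is incomplete, every admissible $\theta$ has $\|\theta-\theta_0\|\geq\beta_{\min}=\min_{j\in S_0}\beta_{0,j}$. The minimum is then at least $F_n(\theta_0)+c\beta_{\min}^2/2$ w.p.a.1. As $g_n\rightarrow\infty$ and $g_n/n\rightarrow0$, (i) follows.

Comparing (\ref{eq:objective}) at $\hat\theta_\lambda$ and $\theta_0$ gives
\begin{equation}\label{eq:basic}
c\|\hat\theta_\lambda-\theta_0\|^2-\zeta_n\|\hat\theta_\lambda-\theta_0\|\leq d_N(a+1)\lambda^2/2.
\end{equation}
So for a small $\lambda_*$, w.p.a.1, both $\hat\beta_{\lambda,j}$ and $\beta_{0,j}$ exceed $a\lambda_*$ for all $j\in S_0$ and $\lambda\leq\lambda_*$. For such $\lambda$ the model is complete, and the penalty at $\hat\theta_\lambda$ is at least that at $\theta_0$. Thus $F_n(\hat\theta_\lambda)\leq F_n(\theta_0)$, and so $\|\hat\theta_\lambda-\theta_0\|\leq\zeta_n/c$. W.p.a.1 the gradient of $F_n$ at $\hat\theta_\lambda$ and the coefficients outside $S_0$ are then smaller than $n^{-1/3}$. If $\lambda\geq n^{-1/3}$, the derivative of (\ref{eq:objective}) in each of these coefficients is positive, so they are zero. \hfill$\square$

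\subsection{Proof of Theorem \ref{thm:arch}}

We use Lemmas \ref{lem:info}--\ref{lem:count} below and choose the constants in the order $M,s,d,r$. Increasing $q$ and $M$ only strengthens the claim, so assume $q\geq8$ and $M\geq N(0,\varepsilon/2)$, with $N$ from Lemma \ref{lem:count}. Take $s$ large enough for Lemmas \ref{lem:info} and \ref{lem:local}. Take $d\geq c_M+2^s$ with $d-|S_0|\geq N(M,\varepsilon/2)$.

\emph{Regularity.} For small $r\geq0$ the stationary ergodic solution is
\begin{equation}\label{eq:volterra}
\sigma_t^2=\omega\sum_{k\geq0}\ \sum_{j_1,\dots,j_k}\beta_{j_1}\cdots\beta_{j_k}\,z_{t-j_1}^2\cdots z_{t-j_1-\dots-j_k}^2,
\end{equation}
see Giraitis, Kokoszka and Leipus (2000). It has mean one, and $E|x_t|^{2q}<\infty$ by Lemma \ref{lem:info}. Let $F^{(r)}$ be the expectation of $F_n$ under $\theta^{(r)}$. On $\Theta$, the $t$-th likelihood contribution and its derivatives up to order three are bounded by a multiple of $1+\sum_{j=0}^dx_{t-j}^8$. The uniform ergodic theorem gives $F_n\rightarrow F^{(r)}$ in $C^2(\Theta)$ almost surely. The series in (\ref{eq:volterra}) is monotone in $r$, so dominated convergence gives
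\begin{equation}\label{eq:cont}
F^{(r)}\rightarrow F^{(0)}\quad\text{in }C^2(\Theta)\text{ as }r\rightarrow0.
\end{equation}

The difference $F^{(r)}(\theta)-F^{(r)}(\theta^{(r)})$ is an expected Kullback--Leibler divergence. It vanishes only if $\mu=0$ and the conditional variances agree almost surely. As $z_t^2$ is non-degenerate, this forces $\theta=\theta^{(r)}$. The scores at $\theta^{(r)}$ are square integrable martingale differences, so $\nabla F^{(r)}(\theta^{(r)})=0$ and the central limit theorem applies. Their covariance is the information matrix $\nabla^2F^{(r)}(\theta^{(r)})$.

It is convenient to replace $\omega$ by $v=(\omega+\sum_j\beta_j-1)/\sqrt2$, which is zero at every $\theta^{(r)}$. We give $v$ the index $0$ and put $b_0=0$. At $\mu=0$,
\[
\sigma_t^2(\theta)=1+\sqrt2\,v+\sum\nolimits_j\beta_j\xi_{t-j},\qquad\xi_t=x_t^2-1.
\]
By sign symmetry the information is block diagonal between $\mu$ and $(v,\beta)$, and its $\mu$ entry is positive. At $r=0$ the $(v,\beta)$ block is
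\begin{equation}\label{eq:H}
H=\tfrac12E[\sigma_0^{-4}YY'],\qquad Y=(\sqrt2,\xi_{-1},\dots,\xi_{-d})'.
\end{equation}
By Lemma \ref{lem:info}(i) and (\ref{eq:cont}), this block has eigenvalues in $[1/6,3(1-\alpha)^{-2}]$ for all small $r$. Assumption \ref{ass:reg} now follows by Taylor expansion near $\theta^{(r)}$ and by uniform convergence elsewhere. The same facts give (R.1)--(R.3) of NR.

Fix $r>0$ so small that all this holds, that Lemma \ref{lem:path} applies, that $\omega>\omega_L$ in (\ref{eq:true}), and that $r\|b\|_1<\varepsilon$. W.p.a.1 the conclusions of Proposition \ref{prop:bench} hold, and those of Lemma \ref{lem:path} hold for $F=F_n$. We work on this event.

\emph{The search.} By Lemma \ref{lem:path}(a), $\lambda_{\max}>r$. Since $5/3>\varphi$, there are indices $1\leq i<j$ with
\[
\lambda_{(i)}\in[r/2,5r/6],\qquad\lambda_{(j)}\in[r/(3a),r/a].
\]
By Lemma \ref{lem:path}(b) and (c), $S(\lambda_{(i)})=S_0\cup Z$ and $S(\lambda_{(j)})$ is incomplete.

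Suppose first that $\fp(\bar S)>M$, with any stopping rule. If the search reaches the bracket $(0,\lambda_{(j)},\lambda_{(j-1)},\lambda_{(j-2)})$, it has evaluated $\lambda_{(i)}$, which is strictly better than both $0$ and $\lambda_{(j)}$. By (G1) it cannot move left. By (G2) it therefore evaluates no positive point below $\lambda_{(j)}$.

Suppose next that $\fp(\bar S)\leq M$ and the size rule is used. If the search reaches $(0,\lambda_{(i+2)},\lambda_{(i+1)},\lambda_{(i)})$, it stops, because $|\bar S|\leq|S_0\cup Z|$. So it evaluates no positive point below $\lambda_{(i+2)}\geq r/(2\varphi^2)>r/(3a)$.

In both cases all positive evaluated points are at least $r/(3a)$. The output is complete, because $\bar S$ is. Lemma \ref{lem:path}(d) thus gives
\begin{equation}\label{eq:output}
\hat S\in\{\bar S,\ S_0\cup Z\}.
\end{equation}
Together with Proposition \ref{prop:bench}(i), this proves (i).

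For (ii), apply Lemma \ref{lem:count} to the set of all false lags with $k=M$, and to $Z$ with $k=0$. The two exceptional events have total probability at most $\varepsilon+o(1)$. Outside them $\fp(\bar S)>M$, so (\ref{eq:output}) holds. Also, the maximal likelihood over each of $\bar S$ and $S_0\cup Z$ strictly exceeds that over $S_0$. Hence $\mathcal E_n$ occurs. \hfill$\square$

\medskip
In the next two lemmas, constants $C$ and the $O$ and $o$ terms, taken as $s\rightarrow\infty$, depend only on $a,\alpha,M,q$. In particular they are uniform in $d$.

\begin{lemma}[Moments and information]\label{lem:info}
Let $q\geq8$ and let $s$ be large. Then $E|x_t|^{2q}<\infty$ for all small $r\geq0$, and the matrix $H$ in (\ref{eq:H}) has the following properties.

(i) Its eigenvalues lie in $[1/5,2(1-\alpha)^{-2}]$.

(ii) $\|(H-I)h\|\leq C(s^{-1/2}\|h\|+s^{-1}\|h\|_1)$ for all $h\in\mathbb R^{d+1}$.

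(iii) Uniformly in $1\leq j\leq d$, $((H-I)1_W)_j=m_j+o(1)$. Here $m_{c_0}=1+\delta$, $m_j=1+2\delta$ for $j\in Z$, and $m_j=0$ otherwise.
\end{lemma}

\emph{Proof of Lemma \ref{lem:info}:} Put $e_t=\sigma_t^2(z_t^2-1)$ and $\chi=\sum_{k\geq0}\beta^{*k}$, where $*$ is convolution on $\mathbb Z$. From $\xi_t=\sum_j\beta_j\xi_{t-j}+e_t$ we get
\begin{equation}\label{eq:MA}
\xi_t=\sum\nolimits_{j\geq0}\chi_je_{t-j},\qquad\sigma_t^2-1=\sum\nolimits_{j\geq1}\chi_je_{t-j}.
\end{equation}
For small $r$ we have $\|\chi\|_1\leq2/(1-\alpha)$ and $\|(\chi_j)_{j\geq1}\|=\|\beta*\chi\|\leq Cs^{-1/2}$. The $e_t$ are martingale differences, so the inequalities of Burkholder (1973) and Minkowski give
\[
\Big\|\sum\nolimits_jh_je_{t-j}\Big\|_{L^q}\leq C\Big(\sum\nolimits_jh_j^2\|e_{t-j}\|_{L^q}^2\Big)^{1/2}.
\]
Apply this first to the process started with $x_t^2=1$ and $e_t=0$ for $t\leq-t_0$, which also satisfies (\ref{eq:MA}). It yields $\|\sigma_t^2\|_{L^q}\leq1+Cs^{-1/2}\sup_{t'<t}\|\sigma_{t'}^2\|_{L^q}$. For large $s$, induction gives $\|\sigma_t^2\|_{L^q}\leq2$. This process dominates the part of (\ref{eq:volterra}) that involves only times after $-t_0$. Letting $t_0\rightarrow\infty$ transfers the bound to the stationary solution.

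From now on $r=0$, so $\beta=f$. Put $w=\sigma_0^{-4}-1$. Since $\sigma_0^2\geq1-\alpha$, $w$ is a Lipschitz function of $\sigma_0^2$. The preceding bounds give
\begin{equation}\label{eq:Lq}
\|h'Y\|_{L^8}\leq C\|h\|,\qquad\|\sigma_0^2-1\|_{L^8}+\|w\|_{L^8}\leq Cs^{-1/2}.
\end{equation}
Let $\check f(i)=f(-i)$ and
\[
\rho=\sum\nolimits_{k,k'\geq0,\ k+k'\geq1}f^{*k}*\check f^{*k'},\qquad\Gamma=(\rho(i-j))_{i,j=1}^d.
\]
By (\ref{eq:MA}), $\frac12E[YY']=\diag(1,E\sigma_0^4\,(I+\Gamma))$, where $E\sigma_0^4=1+O(1/s)$. Hence $H=I+\diag(0,\Gamma)+\Xi$, with
\[
\Xi=\tfrac12E[wYY']+(E\sigma_0^4-1)\diag(0,I+\Gamma).
\]
The Toeplitz matrix $I+\Gamma$ has symbol $|1-\sum_jf_je^{\mathrm ij\vartheta}|^{-2}\in[1/4,(1-\alpha)^{-2}]$. By (\ref{eq:Lq}) and H\"older's inequality, $\|\Xi\|\leq Cs^{-1/2}$. This proves (i).

Every integer has at most two ordered representations as a sum of two elements of $A$. Every non-zero integer has at most one as a difference. Therefore $f^{*k}*\check f^{*k'}\leq2\alpha^{k+k'}s^{-2}$ pointwise if $\max(k,k')\geq2$. Also, $f*\check f$ is at most $s^{-1}$ at zero and at most $s^{-2}$ elsewhere. In the expansion of $\rho*\rho$, the term $f^{*k}*\check f^{*k'}$ occurs only for $k+k'\geq2$, and at most $(k+1)(k'+1)$ times. Summing gives
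\begin{equation}\label{eq:rho}
|\rho(i)-f(i)-\check f(i)|+(\rho*\rho)(i)\leq C\big(s^{-2}+s^{-1}1_{\{0\}}(i)\big).
\end{equation}
For $h\in\mathbb R^d$ it follows that
\[
\|\Gamma h\|^2\leq\sum\nolimits_{i,j}h_ih_j(\rho*\rho)(i-j)\leq C(s^{-1}\|h\|^2+s^{-2}\|h\|_1^2).
\]
With the bound on $\|\Xi\|$, this proves (ii).

For (iii), note that $|W|\leq Cs$, so (\ref{eq:rho}) gives
\[
(\Gamma1_W)_j=(\alpha/s)\,|W\cap(j+A^\pm)|+O(1/s).
\]
If $j\neq c_i$, the representation counts above show that $|W_i\cap(j+A^\pm)|\leq4$. If $j=c_i$, the intersection is $W_i$. Hence $(\Gamma1_W)_j=m_j+O(1/s)$.

It remains to show that $(\Xi1_W)_j=o(1)$. The second part of $\Xi$ contributes $O(1/s)$, since $\|\rho\|_1\leq C$. The first contributes $\frac12E[\xi_{-j}V]$, where
\[
V=V_1V_2,\qquad V_1=s^{1/2}w,\qquad V_2=s^{-1/2}\sum\nolimits_{i\in W}\xi_{-i}.
\]
Both factors are bounded in $L^8$ by (\ref{eq:Lq}). We use the coupling of Wu (2005). Let a tilde indicate that $z_{-j}$ has been replaced by an independent copy. The ARCH recursion gives $E|x_t^2-\tilde x_t^2|\leq2\chi_{t+j}$. Therefore $\sum_tE|x_t^2-\tilde x_t^2|\leq C$ and $E|\sigma_0^2-\tilde\sigma_0^2|\leq C/s$.

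So $V_1-\tilde V_1$ and $V_2-\tilde V_2$ are $O(s^{-1/2})$ in $L^1$ and bounded in $L^8$. By interpolation they are $o(1)$ in $L^4$, whence $\|V-\tilde V\|_{L^2}=o(1)$. As $\tilde V$ is independent of $z_{-j}$,
\[
E[\xi_{-j}V]=E[(z_{-j}^2-1)(V-\tilde V)]+E[(\sigma_{-j}^2-1)z_{-j}^2V].
\]
Both terms are $o(1)$ by the Cauchy--Schwarz inequality, uniformly in $j$. \hfill$\square$

\medskip
The function $h\mapsto h+p'(h;1)$ increases from $1$ on $[0,\infty)$, with slope at least $(a-2)/(a-1)$. Let $T$ be its inverse, extended by zero to $(-\infty,1]$. Then $T$ is Lipschitz, and $T(u)>0$ if and only if $u>1$. For $y\geq0$ put $\psi(y)=y-T(y)$. We have $0\leq\psi\leq1$, $\psi=1$ on $[1,2]$, and $\psi=0$ on $[a,\infty)$. Let $\mathcal P=\{1,\dots,d\}\setminus A$.

\begin{lemma}[Local problem]\label{lem:local}
Let $s$ be large, $y\in[0,3a]$ and $h\in\mathbb R^{d+1}$. Put $\Delta=yb-h$ and $u=h+H\Delta$. Suppose that
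\begin{gather}
h_j=T(u_j)\ \text{ for }j\in\mathcal P,\qquad h_j=u_j\ \text{ for }j\in A\cup\{0\},\label{eq:KKT}\\
\tfrac12\Delta'H\Delta+\sum\nolimits_{j\in\mathcal P}p(h_j;1)\leq(|W|+2)(a+1)/2.\label{eq:energy}
\end{gather}
Then $|u_j-yb_j-\psi(y)m_j|\leq\delta/10$ for all $j\in\mathcal P$.
\end{lemma}

\emph{Proof of Lemma \ref{lem:local}:} By (\ref{eq:energy}) and Lemma \ref{lem:info}(i), $\|\Delta\|^2\leq Cs$, and so $\|h\|^2\leq Cs$. For $j\in\mathcal P$ we have $0\leq h_j\leq p(h_j;1)+h_j^2$, and there are only $s+1$ other coordinates. Hence $\|h\|_1\leq Cs$ and $\|\Delta\|_1\leq Cs$. Since
\[
u-yb=(H-I)\Delta,
\]
Lemma \ref{lem:info}(ii) gives $\|u-yb\|\leq C$. By (\ref{eq:KKT}) and the Lipschitz property, $h$ is within distance $C$ of the vector with entries $T(yb_j)$. Therefore $\Delta=\psi(y)1_W+\Delta_1$ with $\|\Delta_1\|\leq C$, where the coordinates $1$ and $c_0$ have been absorbed in $\Delta_1$.

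Applying Lemma \ref{lem:info}(ii) to coordinate vectors shows that each row of the symmetric matrix $H-I$ has norm $O(s^{-1/2})$. Thus
\[
u_j-yb_j=\psi(y)((H-I)1_W)_j+O(s^{-1/2}),
\]
and Lemma \ref{lem:info}(iii) completes the proof. \hfill$\square$

\begin{lemma}[The path]\label{lem:path}
Fix a large $s$ and any $d\geq c_M+2^s$. For all sufficiently small $r>0$ the following holds. Let $\|F-F^{(r)}\|_{C^2(\Theta)}\leq r^2$, and let $S$ be the support of the $\beta$ part of a global minimizer of $F(\theta)+\sum_jp(\beta_j;\lambda)$.

(a) If $0\leq\lambda\leq r$, then $S\neq\emptyset$.

(b) If $r/2\leq\lambda\leq5r/6$, then $S=S_0\cup Z$.

(c) If $r/(3a)\leq\lambda\leq r/a$, then $S$ is incomplete.

(d) If $\lambda\geq r/(3a)$ and $S$ is complete, then $S=S_0\cup Z$.
\end{lemma}

\emph{Proof of Lemma \ref{lem:path}:} Otherwise one of the four statements fails along a sequence $r_k\rightarrow0$, with functions $\tilde F_k$, penalties $\lambda_k$, minimizers $\theta_k$ and a constant support $S$. By (\ref{eq:cont}), $\tilde F_k\rightarrow F^{(0)}$ in $C^2(\Theta)$. Passing to a subsequence, assume $\theta_k\rightarrow\theta=(\mu,\omega,\beta)$ and $\lambda_k\rightarrow\lambda\in[0,\infty]$.

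\emph{Case 1: $\lambda>0$.} Only (d) can be at issue, and it suffices to show that $1\notin S$. If $\lambda=\infty$, this holds because $\nabla\tilde F_k$ is bounded, while the penalty has slope $\lambda_k$ on all of $[0,\beta_U]$ for large $k$.

If $\lambda<\infty$, then $\theta$ minimizes $Q=F^{(0)}+\sum_jp(\beta_j;\lambda)$ over $\Theta$. The value of $Q$ at $(\mu,\omega,\beta)=(0,1,0)$ is $1/2$. At any point with intercept at least $\omega_U$, inside or outside $\Theta$, it is at least $\frac12\log3>1/2$. Hence $\omega<\omega_U$, and $\theta$ remains a minimizer if the upper bound on the intercept is removed.

Let $\theta[\omega']$ be $\theta$ with intercept $\omega'$ and all odd coefficients set to zero. At $r=0$ the observations at even and odd times are independent, because $A$ consists of even lags. Put $\Omega=\omega+\sum_{j\text{ odd}}\beta_j(x_{-j}-\mu)^2$. Conditioning on the odd times gives
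\[
Q(\theta)=E\,Q(\theta[\Omega])+\sum\nolimits_{j\text{ odd}}p(\beta_j;\lambda)\geq Q(\theta)+\sum\nolimits_{j\text{ odd}}p(\beta_j;\lambda).
\]
So all odd coefficients of $\theta$ vanish. By independence again,
\[
\partial F^{(0)}(\theta)/\partial\beta_1=(1+\mu^2)\,\partial F^{(0)}(\theta)/\partial\omega\geq0,
\]
where the inequality is the first-order condition for $\omega<\omega_U$. The derivative in $\beta_1$ of the $k$-th penalized objective at $\theta_k$ thus has a limit of at least $\lambda>0$. This forces $1\notin S$.

\emph{Case 2: $\lambda=0$.} Now $\theta$ minimizes $F^{(0)}$, so $\theta=\theta^{(0)}$ and $A\subseteq S$. This settles (a). For the other statements we may assume $r_k/\lambda_k\rightarrow y\in[0,3a]$. Use the coordinates $(\mu,v,\beta)$.

For large $k$ the penalties on $A$ are the same at $\theta_k$ and $\theta^{(r_k)}$. Comparing the two points gives
\begin{equation}\label{eq:compare}
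\tilde F_k(\theta_k)-\tilde F_k(\theta^{(r_k)})+\sum\nolimits_{j\in\mathcal P}p(\beta_{k,j};\lambda_k)\leq(|W|+2)(a+1)\lambda_k^2/2.
\end{equation}
Here $\nabla\tilde F_k(\theta^{(r_k)})=O(r_k^2)=o(\lambda_k)$. On the segment between the two points, $\nabla^2\tilde F_k$ converges uniformly to the positive definite information matrix at $\theta^{(0)}$. So (\ref{eq:compare}) implies that $(\theta_k-\theta^{(0)})/\lambda_k$ is bounded. Let $h_k$ be its $(v,\beta)$ part, and assume $h_k\rightarrow h$. Dividing (\ref{eq:compare}) by $\lambda_k^2$ and dropping the non-negative quadratic term in $\mu$ gives (\ref{eq:energy}) in the limit.

By block diagonality,
\[
u_k:=h_k-\lambda_k^{-1}\nabla_{(v,\beta)}\tilde F_k(\theta_k)\rightarrow h+H(yb-h)=u.
\]
For large $k$ the only constraints that can bind are $\beta_j\geq0$ for $j\in\mathcal P$. The first-order conditions at $\theta_k$ then give (\ref{eq:KKT}) for $(h_k,u_k)$, and hence for $(h,u)$. They also show, for $j\in\mathcal P$, that $j\in S$ if $u_j>1$ and $j\notin S$ if $u_j<1$.

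We now apply Lemma \ref{lem:local}, noting that $yb_{c_0}\leq\delta/4$ and $\delta<1/2$. For lags $j\notin S_0\cup Z$ it gives $u_j\leq\delta/10$, so $S\subseteq S_0\cup Z$.

In (b), $y\in[6/5,2]$ and $\psi(y)=1$. Then $u_j>1$ on $W\cup\{1,c_0\}\cup Z$, so $S=S_0\cup Z$.

In (c), $y\geq a$ and $\psi(y)=0$. Then $u_{c_0}\leq\delta/4+\delta/10<1$, so $c_0\notin S$.

In (d), $c_0\in S$ gives $u_{c_0}\geq1$. Hence $(1+\delta)\psi(y)\geq1-\delta/4-\delta/10$, which implies $\psi(y)>1/2$. For $j\in Z$,
\[
u_j\geq u_{c_0}+\delta\psi(y)-\delta/4-\delta/5>1,
\]
so $Z\subseteq S$. In each case the supposedly false statement holds. \hfill$\square$

\begin{lemma}[False lags in the QMLE]\label{lem:count}
For every integer $k\geq0$ and $\varepsilon>0$ there is a number $N(k,\varepsilon)$, depending otherwise only on $\alpha$, with the following property. Consider the model (\ref{eq:true}) with $r>0$ and the regularity established in the proof of Theorem \ref{thm:arch}. Let $U$ be a set of at least $N(k,\varepsilon)$ false lags. Then the probability that the maximum of $L_n$ over $S_0\cup U$ is attained on a model $S_0\cup U'$, with $U'\subseteq U$ and $|U'|\leq k$, is at most $\varepsilon+o(1)$ as $n\rightarrow\infty$.
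\end{lemma}

\emph{Proof of Lemma \ref{lem:count}:} Let $J$ be the Schur complement of the information matrix that corresponds to the false lags. Its eigenvalues lie in $[J_-,J_+]=[1/6,3(1-\alpha)^{-2}]$. Let $X\sim N(0,J)$. The post-estimators for complete models are $\sqrt n$-consistent by Assumption \ref{ass:reg}. By the quadratic expansion of $L_n$, as in Andrews (1999), the likelihood ratio statistics of $S_0\cup U'$ against $S_0$ converge jointly in distribution to
\[
\Lambda(U')=\max\{2h'X-h'Jh:h\geq0,\ h_j=0\text{ for }j\notin U'\}.
\]
Put $V=\sum_{j\in U}(X_j^+)^2$. Taking $h_j=X_j^+/J_+$ on $U$ gives $\Lambda(U)\geq V/J_+$. For $|U'|\leq k$ we have $\Lambda(U')\leq k\max_{j\in U}X_j^2/J_-$. By the portmanteau theorem, the upper limit of the probability in question is at most
\[
P\big(V\leq k(J_+/J_-)\max\nolimits_{j\in U}X_j^2\big).
\]
Now $EV\geq J_-|U|/2$, and the Gaussian Poincar\'e inequality gives $\operatorname{Var}V\leq4J_+EV$. Also $E\max_{j\in U}X_j^2\leq(\sum_{j\in U}EX_j^4)^{1/2}\leq J_+\sqrt{3|U|}$. By the inequalities of Chebyshev and Markov, the last probability tends to zero as $|U|\rightarrow\infty$, uniformly in $J$. \hfill$\square$

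\subsection{Proof of Theorem \ref{thm:upper}}

Put $\Delta=\beta_0-\hat\beta_\lambda$ and $D=-\nabla F_n(\hat\beta_\lambda)$. From $F_n(\hat\beta_\lambda)\leq F_n(0)$ and Assumption \ref{ass:curv}, uniformly in $\lambda$,
\begin{equation}\label{eq:bounded}
\|\Delta\|\leq\sqrt\kappa\,\|\beta_0\|+o_p(1).
\end{equation}
Also $D=\bar H\Delta-\nabla F_n(\beta_0)$, where $\bar H$ is the Hessian averaged over the segment from $\beta_0$ to $\hat\beta_\lambda$. As in the usual proof of the Kantorovich inequality, $(\bar H-lI)(\bar H-\kappa lI)$ is negative semidefinite. Hence, uniformly in $\lambda$,
\begin{equation}\label{eq:sum}
\sum\nolimits_j(D_j-l\Delta_j)(D_j-\kappa l\Delta_j)\leq o_p(1).
\end{equation}
The first-order conditions are $D_j=p'(\hat\beta_{\lambda,j};\lambda)\in[0,\lambda]$ for $j\in S(\lambda)$, and $D_j\leq\lambda$ otherwise. We bound each summand in (\ref{eq:sum}) from below.
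\begin{itemize}
\item If $j\in S_0$ and $D_j\geq0$, minimizing over $\Delta_j$ gives the bound $-\tau D_j^2\geq-\tau\lambda^2$.
\item If $j\in S_0$ and $D_j<0$, then $\hat\beta_{\lambda,j}=0$, so $\Delta_j>0$ and the summand is positive.
\item If $j\in S(\lambda)\setminus S_0$, then $\Delta_j=-\hat\beta_{\lambda,j}$. By (\ref{eq:scad}) and $l\geq1/a$, both factors are at least $\lambda$.
\item For the remaining $j$, $\Delta_j=0$ and the summand is $D_j^2$.
\end{itemize}
Thus $(\fp(S(\lambda))-\tau d_N)\lambda^2\leq o_p(1)$. Put $m^*=\lfloor\tau d_N\rfloor$. Using this for $\lambda\geq\lambda_*$, and Proposition \ref{prop:bench}(ii) for smaller $\lambda$, we obtain w.p.a.1
\begin{equation}\label{eq:mstar}
\fp(S(\lambda))\leq m^*\quad\text{for all }\lambda\geq n^{-1/3}.
\end{equation}

Suppose that (\ref{eq:mstar}) and the conclusions of Proposition \ref{prop:bench} hold. Then $\hat S$ is complete, and $\lambda_{\max}>\lambda_*$. Assume that $\fp(\hat S)>m^*$. Every evaluated complete model then has more than $m^*$ false positives. In particular $|\bar S|\geq d_N+m^*+1$. By (\ref{eq:mstar}), every evaluated $\lambda\geq n^{-1/3}$ gives an incomplete model, of size at most $d_N+m^*-1$.

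At a bracket $(0,\lambda_{(k+2)},\lambda_{(k+1)},\lambda_{(k)})$ with $\lambda_{(k+2)}\geq n^{-1/3}$, the size rule therefore does not stop the search, and the move is to the left. For large $n$ the search must then evaluate a point in $(\lambda_*/\varphi,\lambda_*]$. There the model is $S_0$, a contradiction. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Construction.} Partition the indices into sets $B,G,O$, and write $k=|B|$. In (i) take $k=d_N$, $|G|=m$ and $O=\emptyset$. In (ii) take $k=d_N-1$, $|G|=m+1$ and $|O|=d_Z-m$, and single out an index $j_0\in G$. In both cases $|G|<\tau k$. For a small $\delta\in(0,1/2)$, let $w\in\mathbb R^G$ have entries $1+2\delta$, except that $w_{j_0}=1+\delta$ in (ii). Put $\varrho=|G|/(k+|G|)$, and define $\Sigma_0$ by
\[
\beta'\Sigma_0\beta=(1-\varrho)\|\beta_B+k^{-1}(w'\beta_G)1_B\|^2+\|\beta_G\|^2+\|\beta_O\|^2.
\]
At $\delta=0$, $\Sigma_0$ acts on the span of the normalized vectors $1_B$ and $1_G$ as
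\[
\begin{pmatrix}1-\varrho&\sqrt{\varrho(1-\varrho)}\\ \sqrt{\varrho(1-\varrho)}&1+\varrho\end{pmatrix},
\]
with eigenvalues $1\pm\sqrt\varrho$. Its other eigenvalues equal $1-\varrho$ or $1$. Its condition number $\kappa_0$ therefore satisfies $(\kappa_0-1)^2/(4\kappa_0)=\varrho/(1-\varrho)=|G|/k<\tau$, so $\kappa_0<\kappa$.

Fix $\delta>0$ so small that the condition number stays below $\kappa$. Given $l$, choose $\nu$ such that $\Sigma=\nu\Sigma_0$ has its eigenvalues in $(l,\kappa l)$. Then $\nu>l$, and Assumption \ref{ass:curv} holds if $l\geq1/a$. The true coefficients are $1$ on $B$ and zero elsewhere, except that in (ii) $\beta_{0,j_0}=\eta\in(0,1]$, to be chosen below.

The Schur complement of $\Sigma$ for $G\cup O$ is $\nu I$, and hence so is that for the false indices. Concentrate out the coefficients in $S_0$, whose estimates are positive w.p.a.1. Then $\sqrt n$ times the remaining part of the QMLE minimizes $\frac12h'J_nh-X_n'h$ over $h\geq0$, where $J_n\rightarrow\nu I$ in probability and $X_n\rightarrow N(0,\nu I)$ in distribution. Its $j$-th entry is positive if and only if $X_{n,j}+o_p(1)>0$. This gives the binomial limit.

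\emph{The path.} We may assume $R\geq5$, and we put $R=5$ in (i). Use $\Delta$ and $D$ as in the previous proof. All statements below hold w.p.a.1, uniformly in $\lambda$. By (\ref{eq:bounded}), $\|\hat\beta_\lambda\|\leq\bar\lambda:=(2+\sqrt\kappa)\sqrt{d_N}$, and $D=\Sigma\Delta+o_p(1)$. Let $\bar D$ be the average of $D_j$ over $B$, and put $w_j=0$ on $O$. The form of $\Sigma$ gives $D_j=w_j\bar D+\nu\Delta_j+o_p(1)$ for $j\in G\cup O$.

Since $\nu>1/a$, the first-order conditions and (\ref{eq:scad}) show that $j\in S(\lambda)$ if and only if $D_j+\nu\hat\beta_{\lambda,j}>\lambda$. Hence, for $j\in G\cup O$,
\begin{equation}\label{eq:entry}
j\in S(\lambda)\iff w_j\bar D+\nu\beta_{0,j}+o_p(1)>\lambda.
\end{equation}
By (\ref{eq:basic}) with $c=l/2$,
\begin{equation}\label{eq:small}
\|\Delta\|\leq\lambda\sqrt{d_N(a+1)/l}+o_p(1).
\end{equation}
Take $l$ so large that $R\bar\lambda\sqrt{d_N(a+1)/l}<1$. Then $B\subseteq S(\lambda)$ for $\lambda\leq R\bar\lambda$, and so $\lambda_{\max}>R\bar\lambda$. If $\lambda\geq\bar\lambda$ and $B\subseteq S(\lambda)$, then $\bar D=\lambda$, and (\ref{eq:entry}) gives $S(\lambda)=B\cup G$. Thus $S(\lambda)=B\cup G$ on $[\bar\lambda,R\bar\lambda]$, and no other complete model occurs for $\lambda\geq\bar\lambda$.

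\emph{Part (i).} Some $\lambda_{(i)}$ lies in $[3\bar\lambda,5\bar\lambda]$, and there the model contains all $d$ indices. If the search reaches $(0,\lambda_{(i+2)},\lambda_{(i+1)},\lambda_{(i)})$, the size rule stops it. By (G2), all positive evaluated points are at least $3\bar\lambda/\varphi^2>\bar\lambda$. So the only complete models that can be evaluated are $\bar S$ and the full model. Proposition \ref{prop:bench}(i) gives $\hat S=\bar S$.

\emph{Part (ii).} By (\ref{eq:small}) there is $\underline\lambda\in(0,\bar\lambda)$, not depending on $\eta$, such that $\hat\beta_{\lambda,j}>a\lambda$ for $j\in B$ and $\lambda\leq\underline\lambda$. For these $\lambda$, $\bar D=0$. Choose $\eta$ with $\nu\eta<\delta\underline\lambda/(4R)$. By (\ref{eq:entry}), $j_0\notin S(\lambda)$ for $\lambda\in[\underline\lambda/R,\underline\lambda]$.

Now let $\lambda\geq\underline\lambda/R$. By (\ref{eq:entry}), $S(\lambda)$ does not meet $O$. If $j_0\in S(\lambda)$, then $(1+\delta)\bar D\geq(1-\delta/4)\lambda-o_p(1)$. Since $(1+2\delta)(1-\delta/4)>1+\delta$, (\ref{eq:entry}) then gives $G\subseteq S(\lambda)$. We have shown that
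\begin{equation}\label{eq:trap}
\lambda\geq\underline\lambda/R\text{ and }S(\lambda)\text{ complete}\quad\Longrightarrow\quad\lambda>\underline\lambda\text{ and }\fp(S(\lambda))=m.
\end{equation}

Suppose $\fp(\bar S)>m$, and consider an $R$-local search. The first point it evaluates in $(0,R\bar\lambda]$, if any, is at least $\bar\lambda$. This point gives the model $B\cup G$, which is strictly better than $\bar S$. From then on, as long as all positive evaluated points are at least $\underline\lambda/R$, every best point exceeds $\underline\lambda$ by (\ref{eq:trap}). The anchor then exceeds $\underline\lambda$, so the next point is again at least $\underline\lambda/R$. By induction no point in $(0,\underline\lambda/R)$ is ever evaluated. The output is complete, and by (\ref{eq:trap}) it has at least $m$ false positives. \hfill$\square$

\section{Properties of the Golden Section Search}\label{app:gss}

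\emph{(G1) The current bracket always contains a point with the smallest criterion evaluated so far.} Indeed, each move discards one endpoint and is allowed only if a retained point attains the minimum.

\emph{(G2) After $k$ initial left moves the bracket is $(0,\lambda_{(k+2)},\lambda_{(k+1)},\lambda_{(k)})$. If the search then stops or moves right, it never evaluates a positive point below $\lambda_{(k+2)}$.} The first claim follows by induction. The second holds because all later brackets lie in $[\lambda_{(k+2)},\lambda_{(k)}]$.

Finally, GSS is $\varphi^2$-local. Its two initial interior points are at least $\lambda_{\max}/\varphi^2$. At a left move from $(0,\lambda_{(k+2)},\lambda_{(k+1)},\lambda_{(k)})$, the anchor is $\lambda_{(k+2)}$ by (G1), and the new point is $\lambda_{(k+2)}/\varphi$. If the search instead moves right from this bracket, the anchor stays at most $\lambda_{(k)}$ by (G1), while all new points are at least $\lambda_{(k)}/\varphi^2$ by (G2).

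\section*{References}

\begin{description}
\item \textsc{Andrews, D.W.K.} (1999): ``Estimation when a Parameter is on a Boundary'', \emph{Econometrica}, 67, 1341--1383.

\item \textsc{Burkholder, D.L.} (1973): ``Distribution Function Inequalities for Martingales'', \emph{Annals of Probability}, 1, 19--42.

\item \textsc{Fan, J. and R. Li} (2001): ``Variable Selection via Nonconcave Penalized Likelihood and its Oracle Properties'', \emph{Journal of the American Statistical Association}, 96, 1348--1360.

\item \textsc{Fan, Y. and C.Y. Tang} (2013): ``Tuning Parameter Selection in High Dimensional Penalized Likelihood'', \emph{Journal of the Royal Statistical Society B}, 75, 531--552.

\item \textsc{Giraitis, L., P. Kokoszka and R. Leipus} (2000): ``Stationary ARCH Models: Dependence Structure and Central Limit Theorem'', \emph{Econometric Theory}, 16, 3--22.

\item \textsc{Kiefer, J.} (1953): ``Sequential Minimax Search for a Maximum'', \emph{Proceedings of the American Mathematical Society}, 4, 502--506.

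\item \textsc{Mairal, J. and B. Yu} (2012): ``Complexity Analysis of the Lasso Regularization Path'', \emph{Proceedings of the 29th International Conference on Machine Learning}, arXiv:1205.0079.

\item \textsc{Nielsen, H.B. and A. Rahbek} (2023): ``Penalized Quasi-Likelihood Estimation and Model Selection in Time Series Models with Parameters on the Boundary'', arXiv:2302.02867.

\item \textsc{Stephenson, W., Z. Frangella, M. Udell and T. Broderick} (2021): ``Can We Globally Optimize Cross-Validation Loss? Quasiconvexity in Ridge Regression'', \emph{Advances in Neural Information Processing Systems}, 34.

\item \textsc{Wang, H., R. Li and C.-L. Tsai} (2007): ``Tuning Parameter Selectors for the Smoothly Clipped Absolute Deviation Method'', \emph{Biometrika}, 94, 553--568.

\item \textsc{Wu, W.B.} (2005): ``Nonlinear System Theory: Another Look at Dependence'', \emph{Proceedings of the National Academy of Sciences}, 102, 14150--14154.

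\item \textsc{Zhang, C.-H.} (2010): ``Nearly Unbiased Variable Selection under Minimax Concave Penalty'', \emph{Annals of Statistics}, 38, 894--942.

\item \textsc{Zhang, C.-H. and J. Huang} (2008): ``The Sparsity and Bias of the Lasso Selection in High-Dimensional Linear Regression'', \emph{Annals of Statistics}, 36, 1567--1594.

\item \textsc{Zhao, P. and B. Yu} (2006): ``On Model Selection Consistency of Lasso'', \emph{Journal of Machine Learning Research}, 7, 2541--2563.

\item \textsc{Zou, H.} (2006): ``The Adaptive Lasso and its Oracle Properties'', \emph{Journal of the American Statistical Association}, 101, 1418--1429.
\end{description}

\end{document}
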